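\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{What accuracy can reveal about difficulty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Call one information cost more difficult than another if it leads to weakly lower accuracy for every question, prior and reward. We study this order for differentiable, strictly convex, uniformly posterior separable costs. With two states it is just the comparison of costs. With infinitely many conceivable states, two costs that are both symmetric, or both infinitely steep at certainty, are ranked if and only if they are proportional. Otherwise the ratio of their error rates is unbounded in both directions, however much cheaper one of them is. With three or more states, and without symmetry or steepness, every continuous scale of difficulty consists of multiples of a single cost. Finally, again for three or more states, we determine exactly which cost gaps accuracy is guaranteed to rank correctly under a random reward. It does so for all gaps if and only if the reward has a nonincreasing density.
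\end{abstract}

\section{Introduction}

Errors, actual or anticipated, are a leading source of evidence on how complex a task is \citep{EG2023,Oprea2024}. This evidence is hard to read because error rates are chosen. An agent who is paid more attends more, and the ranking of two tasks may change with the payment. \citet{BT2025} therefore call one task more complex than another only if it is solved less accurately at every reward. They characterize this order for the problem of guessing a binary state, and they find that it has two components, ex ante uncertainty and difficulty.

In their model, difficulty is a number $\kappa$ that multiplies a fixed cost of information. This convention is common in rational inattention, both for comparing tasks and for comparing people, and it looks like a simplification that one could drop. After all, a poor presentation of the same material may make some distinctions slightly harder and others much harder. One would expect accuracy to fall whenever all information becomes more expensive, or at least when it becomes much more expensive. With two states, this is correct.

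We ask which differences in costs are robustly revealed by accuracy in general. Like \citet{BT2025}, we work with strictly convex, uniformly posterior separable costs, which we also take to be differentiable. We call one cost \textit{more difficult} than another if it makes the task more complex in their sense, whatever the prior and whatever question is asked about the state. This is the analogue, for costs, of the comparison of experiments in \citet{Blackwell1953}.

Our main result is that the multiplier cannot be dropped (Theorem \ref{T:main}). Suppose that there are infinitely many conceivable states, although each prior involves only finitely many. Suppose also that the two costs are both symmetric, or both infinitely steep at certainty. Then they are ranked \textit{if and only if they are proportional}. There is not even an approximate ranking of error rates in the remaining cases: for every $K$, each of the two costs produces more than $K$ times as many errors as the other on some question, throughout a $K$-fold range of rewards. No difference in the level of two costs compensates for a difference in their shape.

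Much of this rigidity is present in small state spaces. With four or more states, two-answer questions already force steep costs to be proportional at all beliefs that exclude some state. We also show that this qualification is needed (Proposition \ref{P:finite}). With three or more states, and without symmetry or steepness, any family of costs along which difficulty increases continuously consists of multiples of one cost (Theorem \ref{T:scale}).

These results reopen the question from which \citet{BT2025} start: which rewards should the analyst use? We answer it for random rewards, with three or more states (Theorem \ref{T:design}). Let $\Lambda$ be the distribution function of the reward and $\hat\Lambda$ its least concave majorant. Average accuracy correctly ranks every pair of costs that differ by a factor of at least $\kappa$ if and only if $\hat\Lambda(x)\le\Lambda(\kappa x)$ for all $x$. Thus a nonincreasing density works for every gap, and no other design does. A design with finitely many positive reward levels carries no such guarantee for any gap.

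Effort obeys a parallel restriction. At a prior with three or more states, the only continuous posterior separable statistics that always increase with the reward are affine functions of the cost itself (Theorem \ref{T:effort}).

Our work belongs to the literature on measuring complexity, which is surveyed by \citet{Oprea2024}. In \citet{Goncalves2024}, complexity is indexed by the signal-to-noise ratio of a binary sampling problem, and accuracy is monotone in this index while response time is not. \citet{CMNR2026} show that value, confidence and choice randomness can rank exogenous experiments in unrelated ways. We hold the measure fixed and let the agent choose the experiment.

A second literature compares and recovers information costs. Net payoffs rank costs pointwise \citep{ODMO2017}, and they can be recovered by integrating performance over incentive levels \citep{CCLN2020}; see also \citet{DN2020}. The case of uniform rewards in Theorem \ref{T:design} follows from these ideas. The new part of that theorem is the exact condition for an arbitrary design and an arbitrary gap.

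Closest in method is the work on comparative statics of information acquisition. With two states, cheaper or more valuable information leads to a more informative signal \citep{Denti2022,Yoder2022,CS2022,Whitmeyer2026}. \citet[Prop.~3.7]{Whitmeyer2026} shows that, with three or more states, only trivial changes of a finite decision problem produce a more informative signal under every cost. His proof uses two crossing binary signals, a configuration that we also use for Theorems \ref{T:scale} and \ref{T:effort}. He fixes two decision problems and constructs a cost that makes the optimal signals Blackwell incomparable. This does not settle our question, since incomparable signals can still be ranked by accuracy, and our costs are given. The rich state space, and the construction of decision problems from tangents to the cost, follow \citet{CDL2022}.

Section \ref{S:order} defines the order and states the main result. Section \ref{S:finite} treats finite state spaces, Section \ref{S:random} random rewards, and Section \ref{S:effort} effort. The proofs are in Appendix \ref{S:proofs}.

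\section{A robust order of difficulty}\label{S:order}

Let $\Theta$ be a set of conceivable states, and let $\Delta$ be the set of finitely supported beliefs on $\Theta$. For finite $S\subseteq\Theta$, write $\Delta(S)$ for the beliefs supported in $S$, and $\Delta^\circ(S)$ for those with support exactly $S$. The belief that is certain of state $i$ is $e_i$.

A \textit{question} is a finite nonempty set $A$ of answers. An answer is a function $a:\Theta\to[0,1]$, where $a(i)$ is the probability that it counts as correct in state $i$. Guessing the state is one example, but several answers may be acceptable in the same state. At belief $q$, the best answer is correct with probability
\[
g(q):=\max_{a\in A}\ \sum_i a(i)q_i .
\]
An agent with prior $p\in\Delta$ first chooses a signal, i.e., a distribution $\pi$ over $\Delta(\supp p)$ with mean $p$. The set of these signals is $\Pi(p)$. The accuracy and the cost of a signal are
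\[
G(\pi):=\E_\pi\, g(q),\qquad C(\pi):=\E_\pi\, c(q)-c(p).
\]

Throughout, a \textit{cost function} is a map $c:\Delta\to\R$ which, for every finite $S$, is continuous and strictly convex on $\Delta(S)$ and differentiable on $\Delta^\circ(S)$. Adding an affine function to $c$ does not change $C$, so we normalize $c(e_i)=0$ for all $i$. We call $c$
\begin{itemize}
\item \textit{symmetric} if it is invariant under permutations of $\Theta$;
\item \textit{steep} if $c\bigl(te_i+(1-t)e_k\bigr)/t\to-\infty$ as $t\downarrow0$, for all $i\ne k$.
\end{itemize}
The Shannon cost $\sum_i q_i\log q_i$ has both properties. The quadratic cost $\sum_i q_i^2-1$ is symmetric. Adding neighborhood terms \citep{HW2021} to the Shannon cost gives steep costs that need not be symmetric.

Primes always refer to a second object, never to a derivative. We write $C'\ge\kappa C$ if the inequality holds for every prior and signal, or equivalently if $c'-\kappa c$ is convex.

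A correct answer is worth $x>0$ utils, including any intrinsic satisfaction. The agent's value is
\[
V_c(x):=\max_{\pi\in\Pi(p)}\bigl(xG(\pi)-C(\pi)\bigr).
\]
Her \textit{expected accuracy} $F_c(x,p,A)$ is the smallest value of $G$ among the optimal signals. This amounts to breaking ties in favor of lower effort. The function $V_c$ is convex and $F_c$ is its left derivative. Hence $F_c$ is nondecreasing in $x$, ties matter at no more than countably many rewards, and
\begin{equation}\label{E:envelope}
V_c(x)=\int_0^xF_c(y,p,A)\,dy .
\end{equation}

\begin{definition}
The cost function $c'$ is \textit{more difficult} than $c$, written $c'\succeq c$, if
\[
F_{c'}(x,p,A)\le F_c(x,p,A)
\]
for every reward $x$, prior $p$ and question $A$.
\end{definition}

For a given prior and question, this is the criterion of \citet{BT2025}. Using the same prior on both sides removes their uncertainty component. Requiring the inequality for all priors and questions makes difficulty a property of the material that the agent studies, rather than of one particular test.

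\begin{proposition}\label{P:basic}
Consider the following statements:
\begin{itemize}
\item[(i)] $c'=\kappa c$ for some $\kappa\ge1$.
\item[(ii)] $c'\succeq c$.
\item[(iii)] $C'\ge C$.
\end{itemize}
Then (i) implies (ii), and (ii) implies (iii). If $|\Theta|=2$, then (iii) implies (ii).
\end{proposition}

This benchmark is essentially known from the comparative statics cited above. It places $\succeq$ between proportionality and the comparison of costs, and with two states $\succeq$ is the larger of these relations. In a rich state space it is the smaller one.

\begin{theorem}\label{T:main}
Let $\Theta$ be infinite, and let $c$ and $c'$ be both symmetric or both steep. Then the following are equivalent:
\begin{itemize}
\item[(i)] $c'\succeq c$.
\item[(ii)] $c'=\kappa c$ for some $\kappa\ge1$.
\end{itemize}
Moreover, if $c$ and $c'$ are not proportional, then for every $K\ge1$ there are a prior $p$, a question $A$ and a reward $\bar x\ge K$ such that
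\begin{equation}\label{E:ratio}
1-F_c(x,p,A)>K\bigl(1-F_{c'}(x,p,A)\bigr)\quad\text{for all }x\in[\bar x,K\bar x].
\end{equation}
\end{theorem}

The hypothesis of the last statement is unaffected if we interchange the two costs or multiply either of them by a positive constant. So (\ref{E:ratio}) occurs even if every signal is a million times more expensive under $c'$. It also occurs at arbitrarily high rewards, so a lower bound on the stakes does not help.

An example shows the mechanism. Take four states with prior $(0.04,0.48,0.24,0.24)$. The first answer is correct in states 1 and 2, and the second is correct in states 1, 3 and 4. At high stakes, the agent looks for the cheapest way of being right, and her only freedom concerns state 1. Under any multiple of the Shannon cost, she gives each answer half of the time in this state. Under the quadratic cost, she always gives the first answer.\footnote{In the notation of the appendix, she assigns state 1 to the answer at whose posterior $H_1$ is higher. For the Shannon cost, $H_1(q)=-\log q_1$. For the quadratic cost, $H_1(q)=(1-q_1)^2+\sum_{j\neq1}q_j^2$, which is at least $2(12/13)^2$ for the first answer and at most $3/2$ for the second.} Now let the first answer fail in state 1 with a small probability. This probability can be too small to affect behavior appreciably, and yet account for almost all errors. The quadratic agent then errs about twice as often as the Shannon agent, however large the latter's multiplier.

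The example turns on an ordinal comparison of marginal costs, which does not depend on the level of the cost. The first step of the proof shows that two costs that agree on all such comparisons are proportional. The second step amplifies any disagreement. We surround two competing answers with auxiliary ones, so that a rare state is assigned entirely to one answer under $c$ and entirely to the other under $c'$. This makes the ratio of error rates unbounded.

\begin{remark}
The unbounded quantity is a ratio. The difference in accuracy is small when the cost gap is large: if $C'\ge\kappa C$, then $F_{c'}-F_c\le1/\kappa$. Indeed, the signal $\pi'$ chosen under $c'$ satisfies $C'(\pi')\le x$, so that $xF_c\ge V_c\ge xF_{c'}-C(\pi')\ge xF_{c'}-x/\kappa$.
\end{remark}

\section{Properties of the order with finitely many states}\label{S:finite}

The proof of Theorem \ref{T:main} compares two costs on a set of states with the help of states outside that set. For steep costs, one outside state is enough to obtain proportionality, and it cannot be dispensed with.

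\begin{proposition}\label{P:finite}
Let $4\le|\Theta|<\infty$.
\begin{itemize}
\item[(a)] Suppose that $c$ is steep, and that $F_{c'}\le F_c$ for every reward, prior and question with two answers. Then there is some $\kappa$ such that $c'(q)=\kappa c(q)$ for every $q$ without full support.
\item[(b)] Let $c$ be the Shannon cost, and let $f$ be a smooth function with compact support in $\Delta^\circ(\Theta)$. Then, for all small $\varepsilon>0$, the function $2c+\varepsilon f$ is a cost function and $2c+\varepsilon f\succeq c$.
\end{itemize}
\end{proposition}

Thus, in a finite state space, a discrete increase in the level of the cost can absorb a small change of shape at interior beliefs. We do not characterize all such pairs. However, they cannot arise when difficulty varies continuously.

\begin{theorem}\label{T:scale}
Let $|\Theta|\ge3$, and let $(c_t)_{t\in[0,1]}$ be cost functions such that $c_t(q)$ is continuous in $t$ for every $q$. Then the following are equivalent:
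\begin{itemize}
\item[(i)] $c_t\succeq c_s$ whenever $t>s$.
\item[(ii)] $c_t=\kappa(t)c_0$ for a nondecreasing function $\kappa$.
\end{itemize}
\end{theorem}

Neither symmetry nor steepness is needed here. Suppose that an experimenter has a continuous control, such as the amount of visual noise, and that turning it up never improves accuracy on any question. Within our class of costs, this control must act as the multiplier in \citet{BT2025}. By Proposition \ref{P:basic}, the conclusion fails with two states.

\section{Difficulty and random rewards}\label{S:random}

Tasks whose costs differ in shape still need to be compared. Suppose that the analyst draws the reward at random, announces it to the agent, and records average accuracy. A \textit{design} is a distribution function $\Lambda$ with $\Lambda(0)=0$. Since the analyst does not know the unit of utility, we write $c'\succeq_\Lambda c$ if
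\[
\int F_{c'}(tx,p,A)\,d\Lambda(x)\le\int F_c(tx,p,A)\,d\Lambda(x)
\]
for every $t>0$, prior $p$ and question $A$. A degenerate design gives back $\succeq$. Let $\hat\Lambda$ be the least concave majorant of $\Lambda$ on $[0,\infty)$.

\begin{theorem}\label{T:design}
Let $|\Theta|\ge3$. For every design $\Lambda$ and every $\kappa\ge1$, the following are equivalent:
\begin{itemize}
\item[(i)] $c'\succeq_\Lambda c$ for all cost functions with $C'\ge\kappa C$.
\item[(ii)] $\hat\Lambda(x)\le\Lambda(\kappa x)$ for all $x>0$.
\end{itemize}
In particular, (i) holds for $\kappa=1$ if and only if $\Lambda$ has a nonincreasing density on $(0,\infty)$. If $\Lambda$ is uniform on $(0,1)$, then $c'\succeq_\Lambda c$ if and only if $C'\ge C$.
\end{theorem}

Uniform and exponential rewards therefore never reverse a comparison of costs. In contrast, (ii) fails for every $\kappa$ if $\Lambda(x)/x\to0$ as $x\downarrow0$. This is the case for lognormal rewards, and for any finite list of positive rewards. In between, suppose that the reward is uniform on $(0,1)$ with probability $\beta$ and equal to 1 otherwise. Then (ii) holds exactly when $\kappa\ge1/\beta$.

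\begin{remark}
The proof that (ii) implies (i) does not use posterior separability. For an agent without intrinsic motivation, the uniform design can be implemented by letting a correct answer win a fixed prize with a uniformly drawn probability. Intrinsic motivation keeps the stakes away from zero, and (ii) then fails for every $\kappa$.
\end{remark}

\section{Difficulty and effort}\label{S:effort}

Effort is usually measured by a proxy, such as response time. Consider proxies of the form $T(\pi)=\E_\pi f(q)$. Expected sampling time has this form in the binary model of \citet{MS2019}. A minimal requirement on a proxy is that it should not fall when the reward rises. With two states, every convex $f$ meets this requirement, because higher rewards lead to more informative signals. With more states, the requirement determines the proxy up to its unit and origin.

\begin{theorem}\label{T:effort}
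Fix a cost function $c$, a prior $p$ whose support $S$ has at least three states, and a continuous $f:\Delta(S)\to\R$. Then the following are equivalent:
\begin{itemize}
\item[(i)] For every question, $T(\pi)\le T(\pi')$ whenever $\pi$ and $\pi'$ are optimal at rewards $x<x'$, respectively.
\item[(ii)] There are $\alpha\ge0$ and $\beta\in\R$ such that $T=\alpha C+\beta$ on $\Pi(p)$.
\end{itemize}
\end{theorem}

Hence a nonconstant proxy of this form that always responds to incentives in the right direction is a cardinal measure of effort. Since the prior is fixed, the result also applies when $c$ depends on the prior.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{S:proofs}

We use the standard concavification description of optimal signals \citep{KG2011,CDL2022}, together with the following construction. Let $Q\subset\Delta^\circ(S)$ be finite, and let $\gamma$ be the maximum of the tangents to $c$ at the points of $Q$. By adding a constant and rescaling, we obtain a question and a reward $x^*$ such that $x^*g-\gamma$ is constant on $\Delta(S)$. We call this the \textit{tangent question} for $Q$. We have $\gamma\le c$, with equality exactly on $Q$. Hence, if $p$ is in the convex hull of $Q$, the optimal signals under $c$ at $x^*$ are exactly the signals in $\Pi(p)$ that are supported in $Q$.

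\begin{proof}[Proof of Proposition \ref{P:basic}]
$(i)\Rightarrow(ii)$: We have $F_{\kappa c}(x,p,A)=F_c(x/\kappa,p,A)\le F_c(x,p,A)$.

$(ii)\Rightarrow(iii)$: By (\ref{E:envelope}), $V_{c'}\le V_c$ for every reward, prior and question. Let $\pi$ have finite support $Q\subset\Delta^\circ(S)$. For the tangent question, at the mean of $\pi$,
\[
x^*G(\pi)-C(\pi)=V_c(x^*)\ge V_{c'}(x^*)\ge x^*G(\pi)-C'(\pi).
\]
So $c'-c$ is convex on $\Delta^\circ(S)$, and by continuity on $\Delta(S)$.

$(iii)\Rightarrow(ii)$ for two states: Fix $x$ and $A$, and let $N_c$ be the closed set of priors at which acquiring no information is optimal under $c$. Then $N_c\subseteq N_{c'}$. Under $c'$, the signal supported on the nearest points of $N_{c'}$ weakly to the left and to the right of $p$ is optimal. Every optimal signal under $c$ is supported in $N_c$, so it is a mean-preserving spread of this signal. As $g$ is convex, it is weakly more accurate.
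\end{proof}

For a finitely supported vector $z\ge0$ with total mass $|z|$, define
\[
H(z):=-|z|\,c(z/|z|),\qquad H(0):=0,
\]
and define $H'$ from $c'$ in the same way. On each $\R^S_+$, the function $H$ is nonnegative, continuous, concave and homogeneous of degree one. It is continuously differentiable on the interior. For $i\in\supp z$, let $H_i(z)$ be its partial derivative, which is homogeneous of degree zero. By strict convexity of $c$, if $\supp z=S$ and $w\in\R^S_+$, then
\begin{equation}\label{E:gradient}
H(w)\le\sum_{i\in S}w_iH_i(z),\quad\text{with equality if and only if $w$ is a multiple of $z$.}
\end{equation}
If $|\supp z|\ge2$, then $t\mapsto H(z+te_i)$ is strictly concave and nonnegative on a half-line. So $H_i(z)$ is positive and strictly decreasing in $z_i$.

\begin{lemma}\label{L:ordinal}
Let $3\le|S|<\infty$. If $c$ and $c'$ are not proportional on $\Delta(S)$, there are $i\in S$ and $q,\tilde q\in\Delta^\circ(S)$ such that
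\begin{equation}\label{E:disagree}
H_i(q)>H_i(\tilde q)\quad\text{and}\quad H'_i(q)<H'_i(\tilde q).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that (\ref{E:disagree}) never holds, and let $U:=\Delta^\circ(S)$. Then $H_i(q)=H_i(\tilde q)$ implies $H'_i(q)=H'_i(\tilde q)$. For if, say, $H'_i(q)<H'_i(\tilde q)$, then adding a little mass on $i$ to $\tilde q$ and normalizing would give (\ref{E:disagree}). Therefore $H'_i=\psi_i\circ H_i$ on $U$, where $\psi_i$ is a nondecreasing function on the open interval $H_i(U)$.

\textit{Step 1: coordinates.} For $q,\tilde q\in U$, put $d_i:=H_i(\tilde q)-H_i(q)$ and $d'_i:=H'_i(\tilde q)-H'_i(q)$. By (\ref{E:gradient}),
\begin{equation}\label{E:sandwich}
q\cdot d\ge0\ge\tilde q\cdot d,\qquad q\cdot d'\ge0\ge\tilde q\cdot d',
\end{equation}
with strict inequalities if $q\ne\tilde q$. In that case $d$ has at least two nonzero coordinates. So, for each $i$, the map $\chi^i:=(H_k)_{k\ne i}$ is a continuous injection of $U$ into $\R^{|S|-1}$. By invariance of domain, it is a homeomorphism onto an open set.

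\textit{Step 2: if $\psi_i$ has a finite derivative $\kappa$ at $H_i(q)$, then each $\psi_j$ has derivative $\kappa$ at $H_j(q)$.} Let $j\neq i$. For small $s\ne0$, use $\chi^i$ to choose $\tilde q$ with $d_j=s$ and $d_k=0$ for $k\notin\{i,j\}$. Then $d'_k=0$ for these $k$, and $\tilde q\to q$ as $s\to0$. By (\ref{E:sandwich}),
\[
d_i=-\bigl(q_j/q_i+o(1)\bigr)s,\qquad d'_j=-\bigl(q_i/q_j+o(1)\bigr)d'_i .
\]
Since $d'_i=(\kappa+o(1))d_i$, we get $d'_j=(\kappa+o(1))s$, as claimed.

\textit{Step 3: the derivative is constant.} Let $U_\kappa$ be the set of $q\in U$ such that every $\psi_i$ has derivative $\kappa$ at $H_i(q)$. A monotone function is differentiable almost everywhere, so Step 2 gives a finite $\kappa$ for which $U_\kappa$ is nonempty. Also by Step 2, if two beliefs share the value of some $H_i$, then both or neither belong to $U_\kappa$.

The chart $\chi^i$ has at least two coordinates. So, for any two points of an open box in its image, some point of the box shares a coordinate with each of them. The preimage of the box is therefore contained in $U_\kappa$ or disjoint from it. As $U$ is connected, $U_\kappa=U$.

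Hence $H'_i=\kappa H_i+\beta_i$ on $U$ for constants $\beta_i$. The equality case of (\ref{E:gradient}) gives $H'(q)=\kappa H(q)+\sum_i\beta_iq_i$. Letting $q\to e_i$ shows that $\beta_i=0$. Thus $c'=\kappa c$ on $\Delta(S)$.
\end{proof}

Let $\mathcal B$ be a finite family of sets whose union is $\supp p$. A \textit{plan} is a family $z=(z^B)_{B\in\mathcal B}$ of nonnegative vectors that sum to $p$. It is an \textit{allocation} if $\supp z^B\subseteq B$ for every $B$. An allocation is \textit{$c$-efficient} if it maximizes $\Phi(z):=\sum_BH(z^B)$ among allocations.

\begin{lemma}\label{L:stakes}
Let $k\in B_0\in\mathcal B$ and $K\ge1$. Suppose that $z^{B_0}_k=m$ in every $c$-efficient allocation, that $z^{B_0}_k=m'$ in every $c'$-efficient allocation, and that $m>Km'$. Then, for every sufficiently large $\bar x$, inequality (\ref{E:ratio}) holds at $p$ for some question with $|\mathcal B|$ answers.
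\end{lemma}

\begin{proof}
For $0<\varepsilon\le1/2$, consider the question with one answer for each $B\in\mathcal B$. Answer $B$ is correct on $B$ and wrong elsewhere, except that $B_0$ is correct in state $k$ only with probability $1-\varepsilon$.

A signal and a choice of best answers induce a plan, in which $z^B_i$ is the joint probability of answer $B$ and state $i$. The error rate is
\[
w(z)+\varepsilon z^{B_0}_k,\qquad\text{where }w(z):=\sum_B\sum_{i\notin B}z^B_i .
\]
By Jensen's inequality, the signal costs at least $H(p)-\Phi(z)$. Conversely, every plan can be implemented at exactly this cost. So an optimal signal induces a plan $z$ that maximizes $\Phi(z)-xw(z)-x\varepsilon z^{B_0}_k$.

Move the mass counted in $w(z)$ to sets that contain the relevant states. This gives an allocation $\bar z$ with $\|z-\bar z\|_1\le2w(z)$ and $\bar z^{B_0}_k\le z^{B_0}_k+w(z)$. Optimality of $z$ implies
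\[
xw(z)/2\le\Phi(z)-\Phi(\bar z).
\]
The right-hand side is bounded, so $w(z)=O(1/x)$. Uniform continuity of $\Phi$ then gives $xw(z)\to0$ as $x\to\infty$, uniformly over $\varepsilon$ and over optimal plans. The same holds under $c'$. Choose $\delta(\bar x)>0$, tending to zero as $\bar x\to\infty$, that bounds $xw(z)$ under both costs for all $x\ge\bar x$.

Set $\varepsilon:=\sqrt{\delta(\bar x)}/\bar x$. For large $\bar x$ and $x\in[\bar x,K\bar x]$, every optimal plan satisfies
\[
w(z)/\varepsilon\le\sqrt{\delta(\bar x)},\qquad\Phi(z)\ge\Phi^*-K\sqrt{\delta(\bar x)},
\]
where $\Phi^*$ is the maximum over allocations. Thus every limit point of these plans, as $\bar x\to\infty$, is a $c$-efficient allocation. It follows that $(1-F_c)/\varepsilon\to m$, uniformly over $x\in[\bar x,K\bar x]$. Likewise $(1-F_{c'})/\varepsilon\to m'$.
\end{proof}

A \textit{branch at $k$} consists of a finite set $B\ni k$ with $|B|\ge2$ and, for each $j\in B\setminus\{k\}$, a vector $r^j\ge0$ with finite support $R_j$. The sets $R_j$ are pairwise disjoint, and $R_j\cap B=\{j\}$. The branch has \textit{$c$-value} $v$ if there is some $b\in\Delta^\circ(B)$ such that
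\[
H_k(b)=v,\qquad H_j(b)=H_j(r^j)\ \text{ for all }j\in B\setminus\{k\}.
\]

\begin{lemma}\label{L:branch}
Suppose that two branches at $k$ have no other state in common, and that they have $c$-values $v_1>v_2$ and $c'$-values $v'_1<v'_2$. Then for every $K\ge1$ there are $p$, $A$ and $\bar x\ge K$ that satisfy (\ref{E:ratio}).
\end{lemma}

\begin{proof}
For a branch with $c$-value $v$, and for $t\ge0$, let
\[
W(t):=\max\Bigl\{H(z)+\sum_{j\in B\setminus\{k\}}H(r^j-z_je_j)\ :\ z\in\R^B_+,\ z_k=t,\ z_j\le r^j_j\text{ for }j\ne k\Bigr\}.
\]
This function is concave. Applying (\ref{E:gradient}) at $b$ and at each $r^j$ gives $W(t)\le\sum_jH(r^j)+vt$. The choice $z=tb/b_k$ is feasible for small $t$ and attains this bound up to $o(t)$. So $W(t)=W(0)+vt+o(t)$. By concavity, every difference quotient of $W$ on $[0,\eta]$ lies between $(W(2\eta)-W(\eta))/\eta$ and $v$. These quotients therefore tend uniformly to $v$ as $\eta\downarrow0$.

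Let $\mathcal B$ consist of the sets $B$ and $R_j$ of both branches. Let $p$ be the sum of $\eta e_k$ and all the vectors $r^j$. By homogeneity we may ignore the normalization of $p$. A $c$-efficient allocation gives the first branch a mass $t$ of state $k$ that maximizes $W_1(t)+W_2(\eta-t)$ on $[0,\eta]$. For small $\eta$ this function is strictly increasing, so $t=\eta$. Its counterpart under $c'$ is strictly decreasing, so there $t=0$. Lemma \ref{L:stakes} applies with $m>0=m'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
It suffices to prove the last statement. Given that statement, (i) implies $c'=\kappa c$, and Proposition \ref{P:basic} gives both $\kappa\ge1$ and the converse.

If $c$ and $c'$ are not proportional, they are not proportional on some $\Delta(S)$ with $3\le|S|<\infty$. Take $i$, $q$ and $\tilde q$ from Lemma \ref{L:ordinal}. We construct two branches to which Lemma \ref{L:branch} applies.

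\textit{Symmetric costs.} Let $k:=i$ and $B:=S$. For each $j\in S\setminus\{i\}$, let $r^j$ be a copy of $q$ in which $j$ keeps its label and all other states are replaced by states not used before. By symmetry, taking $b=q$, this branch has $c$-value $H_i(q)$ and $c'$-value $H'_i(q)$. Build a second branch from $\tilde q$ in the same way, and then replace all its states except $i$ by unused ones. Its values are $H_i(\tilde q)$ and $H'_i(\tilde q)$. By (\ref{E:disagree}), Lemma \ref{L:branch} applies.

\textit{Steep costs.} For distinct states $j$ and $k$, the ratio $H(te_j+e_k)/t$ tends to $\infty$ as $t\downarrow0$, by steepness. It equals $H(e_j+e_k/t)$, so it tends to 0 as $t\to\infty$. Hence, as $t$ runs through $(0,\infty)$, the derivative $H_j(te_j+e_k)$ decreases strictly and continuously from $\infty$ to 0. Similarly, $H_k(te_j+e_k)$ increases strictly and continuously from 0 to $\infty$. So there is a decreasing bijection $\beta_{jk}$ of $(0,\infty)$ such that $H_k=\beta_{jk}\circ H_j$ on $\Delta^\circ(\{j,k\})$. Define $\beta'_{jk}$ likewise. A branch with $B=\{j,k\}$ and $|R_j|\ge2$ then has $c$-value $\beta_{jk}(H_j(r^j))$ and $c'$-value $\beta'_{jk}(H'_j(r^j))$.

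Now take three distinct states $j,k,l\notin S$. The branches with $B=\{i,k\}$ and with $r^i=q$ or $r^i=\tilde q$ have values $(v,v')$ and $(\tilde v,\tilde v')$, respectively. By (\ref{E:disagree}), $v<\tilde v$ and $v'>\tilde v'$. Consider a third branch, with $B=\{j,k\}$ and $r^j=te_j+e_l$. Choose $t$ so that its $c$-value lies strictly between $v$ and $\tilde v$. If its $c'$-value is below $v'$, apply Lemma \ref{L:branch} to the third branch and the first. Otherwise its $c'$-value exceeds $\tilde v'$, and we apply the lemma to the second branch and the third.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:finite}]
(a) Let $S=\Theta\setminus\{k\}$, and suppose that the costs are not proportional on $\Delta(S)$. Take $i$, $q$ and $\tilde q$ from Lemma \ref{L:ordinal}. By steepness of $c$, there is some $r=te_i+e_k$ with $H_i(\tilde q)<H_i(r)<H_i(q)$. By (\ref{E:disagree}), either $H'_i(r)>H'_i(q)$ or $H'_i(r)<H'_i(\tilde q)$.

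In the first case, let $p$ be proportional to $q+r$, and let $\mathcal B=\{S,\{i,k\}\}$. Up to normalization, the allocations are $(q+se_i,\,r-se_i)$ for $s\in[-q_i,t]$. Under both costs, the objective is strictly concave in $s$. Its derivative at $s=0$ is positive under $c$ and negative under $c'$. Lemma \ref{L:stakes}, applied to state $i$ with $B_0=S$ and $K=1$, contradicts the hypothesis. In the second case, argue in the same way with $\tilde q$ and $B_0=\{i,k\}$.

Thus the costs are proportional on each facet of $\Delta(\Theta)$. Any two facets share an edge, on which $c$ is not identically zero, so the constants agree.

(b) We use the Euclidean norm and take derivatives within the affine hull of the simplex. Let $L>0$ bound the norm of the Hessian of $f$, let $\varepsilon\le1/(2L)$, and put $c':=2c+\varepsilon f$. The Hessian of $c$ is at least the identity. So $c+\varepsilon f$ is strongly convex with modulus $1/2$, and $c'$ is a cost function. As $c'=2c$ on the boundary, we may assume that $p$ has full support.

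Let $\pi$ and $\pi'$ be optimal under $c$ and $c'$. There are affine functions $\ell$ and $\ell'$ such that $xg\le u:=c+\ell$, with equality on $\supp\pi$, and $xg\le u':=c'+\ell'$, with equality on $\supp\pi'$. Then $D:=u'-u$ is nonnegative on $\supp\pi$ and nonpositive on $\supp\pi'$. Since $D-c-\varepsilon f$ is affine, for every affine $h$ we have
\[
x\bigl(G(\pi)-G(\pi')\bigr)=\E_\pi\bigl[D-\varepsilon(f-h)\bigr]-\E_{\pi'}\bigl[2D-\varepsilon(f-h)\bigr].
\]
So it suffices to find an affine $h$ such that
\begin{equation}\label{E:absorb}
\varepsilon|f-h|\le|D|\quad\text{on }\Sigma:=\supp\pi\cup\supp\pi'.
\end{equation}

Let $X_0$ be the support of $f$. Choose $\eta>0$ so that its closed $\eta$-neighborhood $X_1$ is interior. Choose $M$, independent of $\varepsilon$, so that the closed $1/M$-neighborhood of $X_1$ is interior and the Hessians of $c$ and $c'$ have norm at most $M$ there.

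At $q\in X_1\cap\supp\pi$, the payoff of a best answer is the tangent to $u$, and it lies below $u'$. Hence $0\le D(q)+\nabla D(q)\cdot v+M\|v\|^2$ whenever $\|v\|\le1/M$. On $X_1\cap\supp\pi'$, the same inequality holds for $-D$. Optimizing over $v$ yields
\begin{equation}\label{E:gap}
|D|\ge\min\{1,\|\nabla D\|^2\}/(4M)\quad\text{on }\Sigma\cap X_1 .
\end{equation}
Let $m$ minimize $D$. By strong convexity,
\begin{equation}\label{E:strong}
\|q-m\|^2/4\le D(q)-D(m)\le\|\nabla D(q)\|\,\|q-m\|,
\end{equation}
where the second inequality is for interior $q$. As $\|q-m\|\le2$, it follows that $|D(q)|\ge\|q-m\|^2/(64M)$ on $\Sigma\cap X_1$. There are three cases.
\begin{itemize}
\item If $m\notin X_0$, take $h=0$. Then $|f(q)|\le L\|q-m\|^2$, and $f=0$ outside $X_1$.
\item If $m\in X_0$ and $D(m)\ge-\eta^2/8$, let $h$ be the tangent to $f$ at $m$. Then $|f(q)-h(q)|\le L\|q-m\|^2$. Outside $X_1$, (\ref{E:strong}) gives $D(q)\ge\|q-m\|^2/8$.
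\item If $D(m)<-\eta^2/8$, take $h=0$. At each point of $\Sigma\cap X_0$, either $|D|\ge\eta^2/16$ or, by (\ref{E:strong}), $\|\nabla D\|\ge\eta^2/32$. By (\ref{E:gap}), $|D|$ is bounded below on $\Sigma\cap X_0$ by a positive constant.
\end{itemize}
In each case (\ref{E:absorb}) holds once $\varepsilon$ is below a positive threshold that depends only on $f$.
\end{proof}

For the next lemma, let $3\le|S|<\infty$, put $U:=\Delta^\circ(S)$, and fix $p\in U$. A \textit{cross} is a pair $(\pi,\rho)$ of two-point distributions on $U$ such that they have a common mean, their supports lie on different lines, and $p$ lies strictly between the two support points of at least one of them.

Take a cross with $\E_\pi c>\E_\rho c$, and the tangent question for its four points. These points span a plane, so their only affine dependence, up to scale, is $\pi-\rho$. There is a signal in $\Pi(p)$ with the same support as $\pi$ or as $\rho$, and it can be perturbed along this dependence in one direction. The optimal signals at $x^*$ therefore form a nondegenerate segment $[\sigma^-,\sigma^+]$, with
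\begin{equation}\label{E:segment}
\sigma^+-\sigma^-=\lambda(\pi-\rho)\ \text{ for some }\lambda>0,\qquad G(\sigma^+)>G(\sigma^-).
\end{equation}

\begin{lemma}\label{L:cross}
Let $f:U\to\R$ be continuous. Suppose that $\E_\pi f\ge\E_\rho f$ for every cross with $\E_\pi c>\E_\rho c$. Then $f-\alpha c$ is affine on $U$ for some $\alpha\ge0$.
\end{lemma}

\begin{proof}
First, if a cross has $\E_\pi c=\E_\rho c$, then $\E_\pi f=\E_\rho f$. Indeed, stretching $\pi$ slightly about its mean preserves the cross and strictly increases $\E_\pi c$. Letting the stretch vanish gives $\E_\pi f\ge\E_\rho f$, and the reverse inequality is symmetric.

A \textit{chord} is an open segment that joins two points of the graph of $c$ over $U$. It is \textit{central} if it passes over $p$. For a chord $L$, let $f_L$ be the affine function on $L$ that interpolates the values of $f$ at its ends. Along the line containing $L$, the height minus $c$ is strictly concave. It is positive exactly on $L$, and it changes sign at both ends. Therefore every nearby line also contains a chord, with nearby ends.

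Let $R$ be the set of points $(q,y)$ with $q\ne p$ that lie on a central chord. The set $R$ is open, because a central chord can be pivoted about its point over $p$. It is also connected. To see this, parametrize it by one end $q_1\in U\setminus\{p\}$, the other end $p-s(q_1-p)\in U$ with $s>0$, and the position $p+t(q_1-p)$ with $t\in(0,1)$. The parameter set is open, with nonempty convex fibers over $U\setminus\{p\}$, and $U\setminus\{p\}$ is connected because $U$ has dimension at least two.

Let $\xi\in R$ lie on the central chord $L$, and let $L'$ be any other chord through $\xi$. If the two chords project onto different lines, they define a cross with equal expectations of $c$, so $f_L(\xi)=f_{L'}(\xi)$. If they project onto the same line, the equality follows by perturbing $L'$ about $\xi$ and using continuity. Hence there is a function $\Psi:R\to\R$ that agrees with $f_L$ on $L\cap R$ for every chord $L$.

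Each $\xi\in R$ has a ball around it in which $\Psi$ is affine along all lines with directions in some nonempty open set. Choose a basis from this set. In the corresponding coordinates, $\Psi$ is separately affine near $\xi$, so it is a polynomial there. Its second derivative vanishes in an open set of directions, so its Hessian is zero. Thus $\Psi$ is locally affine. Since $R$ is connected, $\Psi(q,y)=\alpha y+\ell(q)$ on $R$, with $\ell$ affine.

For every $q\ne p$, the point $(q,c(q))$ is an end of a central chord. So $f(q)=\alpha c(q)+\ell(q)$, and this extends to $p$ by continuity. Any cross with $\E_\pi c>\E_\rho c$ shows that $\alpha\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:scale}]
$(ii)\Rightarrow(i)$ follows from Proposition \ref{P:basic}.

$(i)\Rightarrow(ii)$: Fix $S$ with $3\le|S|<\infty$, and let $p$ be uniform on $S$. For $t>s$, the function $d:=c_t-c_s$ is convex by Proposition \ref{P:basic}, and it vanishes at the vertices. For every $q\in\Delta(S)$, the prior $p$ is a mixture that puts weight $1/|S|$ on $q$. Hence
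\begin{equation}\label{E:lipschitz}
|S|\,d(p)\le d(q)\le0 .
\end{equation}
We may therefore index the restrictions to $\Delta(S)$ by $\tau:=-c_t(p)$, which is continuous and nondecreasing in $t$. Write them as $c^\tau$. By (\ref{E:lipschitz}), they are Lipschitz in $\tau$.

Fix $\tau$ below its maximum, put $c:=c^\tau$, and let $\varepsilon_n\downarrow0$. The functions $f_n:=(c^{\tau+\varepsilon_n}-c)/\varepsilon_n$ are convex and uniformly bounded. So a subsequence converges, uniformly on compact subsets of $U$, to a continuous function $f$ \citep[Thm.~10.9]{Rockafellar1970}.

Take a cross with $\E_\pi c>\E_\rho c$, and its tangent question. By (i), there is a signal $\sigma_n$ that is optimal at $x^*$ under $c+\varepsilon_nf_n$ and satisfies $G(\sigma_n)\le G(\sigma^-)$. Every weak limit point of $(\sigma_n)$ is optimal under $c$, so (\ref{E:segment}) implies $\sigma_n\to\sigma^-$. Adding the optimality inequalities for $\sigma_n$ and $\sigma^+$ gives $\E_{\sigma_n}f_n\le\E_{\sigma^+}f_n$. The $f_n$ are uniformly bounded and $\sigma^\pm$ have finite support in $U$, so we may pass to the limit. This yields $\E_{\sigma^-}f\le\E_{\sigma^+}f$, that is, $\E_\rho f\le\E_\pi f$. By Lemma \ref{L:cross}, $f-\alpha c$ is affine for some $\alpha$.

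Along the subsequence, each two-point distribution $\pi$ on $U$, viewed as a signal at its own mean, therefore satisfies
\[
C^{\tau+\varepsilon_n}(\pi)=(1+\alpha\varepsilon_n)C^\tau(\pi)+o(\varepsilon_n).
\]
Every sequence $\varepsilon_n\downarrow0$ has such a subsequence. So, for any two such signals, the continuous function $\tau\mapsto C^\tau(\pi_1)/C^\tau(\pi_2)$ has right derivative zero everywhere, and is constant. Thus, for each $t$, there is some $\kappa(t)$ such that $c_t-\kappa(t)c_0$ is affine on $U$. By continuity and our normalization, this difference vanishes on $\Delta(S)$. Comparing nested sets shows that $\kappa(t)$ does not depend on $S$. It is nondecreasing by Proposition \ref{P:basic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:design}]
We suppress $p$ and $A$ from the notation.

$(ii)\Rightarrow(i)$: The function $\hat\Lambda$ is concave and nondecreasing, and it tends to 1. It is continuous at zero with value 0, because $\Lambda(x)\le\Lambda(\delta)+x/\delta$ for every $\delta>0$. So $\hat\Lambda$ has a nonincreasing density, and it is a mixture of uniform distributions on intervals $(0,y)$.

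Let $X\sim\Lambda$ and $Y\sim\hat\Lambda$. In the sense of first-order stochastic dominance, $X$ dominates $Y$, and by (ii), $\kappa Y$ dominates $X$. If $C'\ge\kappa C$, then $V_{c'}(\kappa y)\le\kappa V_c(y)$. By (\ref{E:envelope}), this means that $\int_0^yF_{c'}(\kappa x)\,dx\le\int_0^yF_c(x)\,dx$ for all $y$. Therefore, for every $t>0$,
\[
\E F_{c'}(tX)\le\E F_{c'}(t\kappa Y)\le\E F_c(tY)\le\E F_c(tX).
\]

$(i)\Rightarrow(ii)$: If (ii) fails, there are $0\le a<b$ and $\alpha\in(0,1)$ such that, with $m:=\alpha a+(1-\alpha)b$,
\[
\gamma:=\alpha\Lambda(a)+(1-\alpha)\Lambda(b)-\Lambda(\kappa m)>0 .
\]
By right-continuity, we may increase $a$ and $b$ by a small common amount, so that $a>0$ and none of $a$, $b$, $\kappa m$ is an atom of $\Lambda$. Choose $N>\max\{b,\kappa m\}$ so that $[N,\infty)$ has probability less than $\gamma/8$.

Let $p$ be uniform on three states $1,2,3$, and put $u:=6q_1-2$ and $v:=6q_2-2$. Take the question whose four answers are correct with probabilities $1/2\pm\alpha u/8$ and $1/2\pm v/8$. Then $g=1/2+\max\{\alpha|u|,|v|\}/8$. Put $J:=\max\{|u|,1\}+\max\{|v|,1\}-2$, and consider first the piecewise affine convex functions
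\[
c:=\frac{\alpha a|u|+m|v|+NJ}{8},\qquad c':=\kappa\,\frac{m|u|+m|v|+NJ}{8}.
\]
For $x\le N$,
\[
V_c(x)=\frac x2+\frac{\max\{0,\ \alpha(x-a),\ x-m\}}{8},\qquad V_{c'}(x)=\frac x2+\frac{\max\{0,\ x-\kappa m\}}{8}.
\]
Indeed, $c(p)=c'(p)=0$, and these expressions bound $xg-c$ and $xg-c'$ pointwise. Each bound is attained by the uninformative signal, or by an equal split between $(u,v)=\pm(1,0)$, or by one between $(u,v)=\pm(0,1)$. Since $\alpha(b-a)=b-m$, differentiation gives
\[
8\bigl(F_{c'}(x)-F_c(x)\bigr)=\mathbf 1_{\{x>\kappa m\}}-\alpha\mathbf 1_{\{x>a\}}-(1-\alpha)\mathbf 1_{\{x>b\}}\qquad(x<N).
\]
Hence $\int_{(0,N)}(F_{c'}-F_c)\,d\Lambda=\gamma/8$.

To obtain cost functions in our class, write $\max\{|s|,1\}=(|s-1|+|s+1|)/2$, and replace each absolute value $|s|$ in $c$ and $c'$ by $\sqrt{s^2+\varepsilon^2}$. Add $\varepsilon$ times the Shannon cost to $c$, add $\kappa\varepsilon$ times the Shannon cost to $c'$, and normalize. Up to an affine function, $c'-\kappa c$ is now $\kappa(m-\alpha a)\sqrt{u^2+\varepsilon^2}/8$, which is convex. As $\varepsilon\downarrow0$, the convex value functions converge uniformly. Their left derivatives therefore converge at every $x<N$ other than $a$, $b$ and $\kappa m$. By dominated convergence and the choice of $N$, we have $\int(F_{c'}-F_c)\,d\Lambda>0$ for small $\varepsilon$. So (i) fails.

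For $\kappa=1$, condition (ii) says that $\Lambda$ is concave, that is, that it has a nonincreasing density. Finally, for the uniform design, average accuracy equals $V_c(t)/t$. So $c'\succeq_\Lambda c$ means that $V_{c'}\le V_c$ always holds. This implies $C'\ge C$, as in the proof of Proposition \ref{P:basic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:effort}]
If $\pi$ and $\pi'$ are optimal at $x<x'$, the two optimality inequalities give $G(\pi')\ge G(\pi)$ and $C(\pi')-C(\pi)\ge x\bigl(G(\pi')-G(\pi)\bigr)\ge0$. This proves $(ii)\Rightarrow(i)$.

For the converse, take a cross with $\E_\pi c>\E_\rho c$, and its tangent question. Signals that are optimal at rewards below $x^*$ have accuracy at most $G(\sigma^-)$, and their limit points as $x\uparrow x^*$ are optimal at $x^*$. So they converge to $\sigma^-$. Similarly, optimal signals converge to $\sigma^+$ as $x\downarrow x^*$. By (i) and continuity, $T(\sigma^-)\le T(\sigma^+)$, and (\ref{E:segment}) gives $\E_\rho f\le\E_\pi f$. By Lemma \ref{L:cross} and continuity, $f-\alpha c$ is affine on $\Delta(S)$ for some $\alpha\ge0$. This is (ii).
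\end{proof}

\end{document}
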